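# Inferability of Recursive Real-Valued Functions by Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Hirowatari and Arikawa: every recursively enumerable set of recursive real-valued functions on a common rational interval is approximately inferable in the limit from data. A hypothesis is tested against a datum by bisecting an interval until the hypothesis gives a short output on each piece. An endless run of this test would itself be an approximate expression of a real number, on which the outputs become short by definition. Hence no covering theorem or modulus of continuity is needed, and one machine serves for closed, open and half-open intervals.

## 1 Introduction

This paper concerns the identification of a real-valued function from observations with error bounds. Apsītis, Freivalds and Smith [2] studied the learning of real functions in the framework of Gold [5]. Hirowatari and Arikawa [6] introduced a model in which data are pairs of intervals and hypotheses are algorithms on intervals. The machine must converge to a correct algorithm, and each guess must agree with the data received to within twice their error bounds. Their main theorem states that this is possible for any recursively enumerable set of functions on a common rational interval [6, Theorem 7; Theorem 4 for closed intervals]. The subject was developed further in [1, 7], and in [7] the theorem appears as a result on consistent inference.

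The machine of [6] uses Gold's identification by enumeration. The difficulty is to test a hypothesis against a datum in finite time, since the datum refers to an unknown point of an interval. In [6] this is done by generating division sets, proving by the Heine–Borel theorem that one of them covers the interval, and searching for it with a covering algorithm. Computable analysis offers another route: obtain a computable modulus of uniform continuity and evaluate the function on a fine net, as Gao, Avigad and Clarke do for a related decision problem [4, Theorem 3.1]. That route moves the difficulty into the theorem which supplies the modulus.

We replace this step by one recursive bisection. Bisection is a standard tool of interval analysis [8, 9], of constraint solving [4] and of exact real computation [10], and our termination argument is the familiar one behind König's lemma and Cousin's lemma. Our contribution is the observation that the definition of a recursive real-valued function is exactly what makes this recursion stop, so that the theorem follows directly from the definitions.

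Section 2 recalls the functions and gives the test. Section 3 fixes the learning model, and Section 4 proves the theorem. These sections use no cited result. Section 5, which the proof does not need, shows that two conventions used in [6] for non-closed intervals cannot be dropped. Section 6 compares the proofs.

## 2 Recursive Real-Valued Functions

A *rational interval* is an interval with two distinct rational end points, each of which may or may not belong to it. A *segment* is a closed rational interval, and $|J|$ is the length of $J$. We write the pair $\langle p,\alpha\rangle$ of [6] as the interval $[p-\alpha,p+\alpha]$. In this notation, Definitions 1–3 of [6] take the following form.

**Definition 1** *An approximate expression of a real number $x$ is a sequence of segments which contain $x$ and whose lengths tend to $0$. The number is recursive if it has a recursive approximate expression.*

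**Definition 2** *Let $S\subseteq R$ and $h:S\to R$. Let $\mathcal A$ be an algorithm that stops on every segment $J$, either with an output segment $\mathcal A(J)$ or without output. Then $\mathcal A$ computes $h$, and $h$ is a recursive real-valued function, if the following conditions hold:*

- (D1) *If $\mathcal A(J)$ is defined, then $J\subseteq S$.*
- (D2) *If $(J_k)$ is an approximate expression and $J_k\subseteq S$ for all large $k$, then $\mathcal A(J_k)$ is defined for all large $k$.*
- (D3) *For every approximate expression $(J_k)$ of a point $x\in S$, there is an approximate expression $(K_k)$ of $h(x)$ such that $\mathcal A(J_k)=K_k$ whenever $\mathcal A(J_k)$ is defined.*

We first reprove two simple facts from [6].

**Proposition 1** *Let $\mathcal A$ compute $h:S\to R$. Then $h(J)\subseteq\mathcal A(J)$ whenever $\mathcal A(J)$ is defined, and the restriction of $h$ to any rational interval $I\subseteq S$ is continuous.*

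**Proof.** Every $x\in J$ has an approximate expression that begins with $J$, so (D3) gives the inclusion. If $x_k\to x$ in $I$, choose segments $J_k\subseteq I$ containing $x$ and $x_k$ with $|J_k|\to0$. By (D2), the inclusion and (D3), for large $k$ we have $|h(x_k)-h(x)|\le|\mathcal A(J_k)|\to0$. □

Let $w=(X,Y)$, where $X$ is a segment or a single rational point and $Y=[q-\beta,q+\beta]$ is a segment. The following algorithm examines whether the graph of $h$ over a segment $J$ comes close to the rectangle $X\times Y$.

```
Algorithm: test(A, w, J)
begin
  if A(J) is defined and |A(J)| ≤ β then
    return (J ∩ X ≠ ∅ and A(J) ∩ Y ≠ ∅);
  u := test(A, w, closed left half of J);
  v := test(A, w, closed right half of J);
  return (u or v)
end.
```

**Proposition 2** *Let $\mathcal A$ compute $h:S\to R$, and let $J\subseteq S$ be a segment. Then $test(\mathcal A,w,J)$ stops. Moreover:*

1. *If $h(x)\in Y$ for some $x\in X\cap J$, then it returns true.*
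2. *If it returns true, then $|h(x)-q|\le2\beta$ for some $x\in X\cap J$.*

**Proof.** A call that never stops bisects its segment, and the call on one of the halves never stops. Thus an endless run gives segments $J=J_0\supset J_1\supset\cdots$, each a half of the preceding one, and all of them bisected. They have a common point and form an approximate expression of it inside $S$. By (D2) and (D3), some $\mathcal A(J_k)$ is defined and has length at most $\beta$. But then $J_k$ is not bisected, a contradiction.

Hence the run cuts $J$ into finitely many pieces $P$ with $h(P)\subseteq\mathcal A(P)$ and $|\mathcal A(P)|\le\beta$, and it returns true iff some piece does. For 1, a piece containing $x$ returns true. For 2, take a piece $P$ that returns true and any $x\in P\cap X$. Since $\mathcal A(P)$ contains both $h(x)$ and a point of $Y$, we have $|h(x)-q|\le\beta+\beta$. □

## 3 Inductive Inference Machines

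From now on, the target functions have a fixed rational interval $I$ as their domain.

**Definition 3** *A datum of $h:I\to R$ is a pair $w=(X,Y)$ as above such that $h(x)\in Y$ for some $x\in X\cap I$. A presentation of $h$ is an infinite sequence $\sigma$ of data of $h$ which contains, for every $x\in I$ and $\zeta>0$, a datum with*

$$x\in X\subseteq(x-\zeta,x+\zeta),\qquad h(x)\in Y\subseteq(h(x)-\zeta,h(x)+\zeta).$$

The error bound $\beta$ of $Y=[q-\beta,q+\beta]$ is positive, as the algorithms of [6] also require. We say that a function $g$ *fits* $w$ if $|g(x)-q|\le2\beta$ for some $x\in X\cap I$.

We call a datum $w$ *closed* if $X\cap I$ is closed. By comparing end points we can decide whether $w$ is closed and, if so, compute a segment $J_w$ with

$$X\cap I\subseteq J_w\subseteq I.$$

An *inductive inference machine* (IIM) is an effective procedure which, from the first $n$ data $\sigma[n]$ of a presentation, produces an algorithm $\mathcal M(\sigma[n])$ computing a recursive real-valued function. This algorithm is its *guess*.

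**Definition 4** *A set $\mathcal T$ of functions on $I$ is approximately inferable in the limit from data if some IIM $\mathcal M$ satisfies the following for every $h\in\mathcal T$ and every presentation $\sigma$ of $h$:*

1. *For all large $n$, the guesses $\mathcal M(\sigma[n])$ are one and the same algorithm, and it computes an extension of $h$.*
2. *For every $n$, the function computed by $\mathcal M(\sigma[n])$ fits every closed datum in $\sigma[n]$.*

If $I$ is closed, then so is every datum, and this is Definition 7 of [6]. For other intervals, [6] keeps only the data with $X\subseteq I$; see the paragraph preceding Theorem 7 there. Such data are closed, so our requirement is at least as strong.

As in [6], a set of functions may be enumerated through extensions of its members.

**Definition 5** *A set $\mathcal T$ of functions on $I$ is recursively enumerable if there is an effective list of algorithms $\mathcal A_1,\mathcal A_2,\ldots$, computing functions $h_1,h_2,\ldots$ whose domains contain $I$, such that every member of $\mathcal T$ is the restriction of some $h_i$ to $I$.*

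Lists that also contain functions not defined on all of $I$ are treated in Theorem 2 and Example 2.

## 4 Approximate Inductive Inference

We now prove Theorems 4 and 7 of [6] together.

**Theorem 1** *Let $I$ be any rational interval. Every recursively enumerable set $\mathcal T$ of recursive real-valued functions on $I$ is approximately inferable in the limit from data.*

**Proof.** Take $\mathcal A_i$ and $h_i$ as in Definition 5. Say that $i$ *passes* a closed datum $w$ if $test(\mathcal A_i,w,J_w)$ returns true. By Proposition 2, this is decidable. The machine is as follows.

> **IIM** $\mathcal M$: on $\sigma[n]$, find the least index $i_n$ that passes all closed data in $\sigma[n]$, and output $\mathcal A_{i_n}$.

Let the target $h$ be the restriction of $h_l$. Note that $X\cap J_w=X\cap I$. By Proposition 2(1), $l$ passes every closed datum of $h$, so the search ends with $i_n\le l$. By Proposition 2(2), $h_{i_n}$ fits every closed datum in $\sigma[n]$. This is condition 2.

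The sequence $(i_n)$ is nondecreasing and bounded. Hence it is eventually equal to some $i$, and $h_i$ fits every closed datum in $\sigma$. Let $x$ be an interior point of $I$, and let $\zeta>0$ satisfy $(x-\zeta,x+\zeta)\subseteq I$. The datum supplied by Definition 3 is closed and has $|q-h(x)|\le\beta<\zeta$. Since $h_i$ fits it, there is an $x'\in I$ with

$$|x'-x|<\zeta,\qquad |h_i(x')-h(x)|\le2\beta+\beta<3\zeta.$$

Both $h_i$ and $h$ are continuous on $I$ by Proposition 1. Letting $\zeta\to0$, we get $h_i=h$ in the interior of $I$, and hence on $I$. This is condition 1. □

The same test gives Theorem 5 of [6], with the targets regarded as functions on $I$.

**Theorem 2** *Let $I$ be a segment, and let an effective list of algorithms $\mathcal A_i$ compute functions $h_i:S_i\to R$ with arbitrary domains. Then $\{h_i|_I\mid I\subseteq S_i\}$, if nonempty, is approximately inferable in the limit from data.*

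**Proof.** Put $w=(I,[-1,1])$. If $I\subseteq S_i$, then $test(\mathcal A_i,w,I)$ stops by Proposition 2. If it stops, then its pieces cover $I$ and lie in $S_i$ by (D1). Running all these tests in parallel, we can therefore list exactly the $\mathcal A_i$ with $I\subseteq S_i$, and Theorem 1 applies. □

## 5 Limits of Inferability

For a closed interval, Theorems 1 and 2 place no restriction on the data or on the domains in the list. We show that for $I=(0,1]$ the removal of either restriction would make Theorem 1 false.

The first example uses the locking argument of Blum and Blum [3]. It also uses Specker's theorem [11] that some bounded recursive sequence of rationals $s_1<s_2<\cdots$ has a non-recursive limit $s$.

**Example 1** *The word "closed" cannot be deleted from Definition 4.*

**Proof.** Define $g_0$ on $I$ by $g_0(1/k)=s_k$ and linear interpolation. For $k\ge1$ put
$$g_k(x)=g_0(x)+\max(0,\,1/x-k).$$
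These functions are continuous and strictly decreasing. The algorithms $[a,b]\mapsto[g_k(b),g_k(a)]$, defined for $[a,b]\subseteq I$, show that $\{g_0,g_1,\ldots\}$ is recursively enumerable. The range of $g_0$ is $[s_1,s)$, and every other $g_k$ has range $[s_1,\infty)$. Suppose that $\mathcal M$ infers this set with guesses that fit all the data received.

There is a finite sequence $\tau$ of data of $g_0$ such that $\mathcal M(\tau)$ computes an extension of $g_0$ and $\mathcal M(\tau w)=\mathcal M(\tau)$ for every datum $w$ of $g_0$. Otherwise, feed a presentation of $g_0$ to $\mathcal M$, and after each of its terms, if the guess is correct, insert a datum that changes the guess. The resulting presentation violates condition 1.

Fix a rational $\beta>0$. For $j\ge0$ put $q_j=s_1+j\beta$ and $w_j=([0,1],[q_j-\beta,q_j+\beta])$. Since $g_k=g_0$ on $[1/k,1]$, the sequence $\tau w_j$ consists of data of $g_k$ for large $k$, and so begins a presentation of $g_k$. Thus $\mathcal M(\tau w_j)$ is defined, and its function fits $w_j$. There are two cases:

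- If $\mathcal M(\tau w_j)=\mathcal M(\tau)$, then $g_0$ fits $w_j$, so $q_j<s+2\beta$.
- Otherwise $w_j$ is not a datum of $g_0$, so $q_j\ge s$.

Hence there is a least $j$ for which the guess changes. It is positive and satisfies $s\le q_j<s+3\beta$. We can compute this $j$ from $\beta$, so $s$ is recursive, a contradiction. □

A recursively enumerable class with varying domains need not be inferable [7]. The second example is a form of this phenomenon. It uses Gold's theorem [5] that no machine converges, for every total recursive function, to a program for that function when given its successive values.

**Example 2** *The requirement that all the domains contain $I$ cannot be deleted from Definition 5.*

**Proof.** Let $\varphi_1,\varphi_2,\ldots$ be a standard list of the partial recursive functions on the positive integers. Let $S_e$ be the union of the segments $[1/m,1]$, $m\ge2$, for which $\varphi_e(1),\ldots,\varphi_e(m)$ are all defined. Define $u_e$ on $S_e$ by $u_e(1/k)=\varphi_e(k)$ and linear interpolation. For a segment $J\subseteq S_e$, let $U_e(J)$ be the interval $u_e(J)$ widened by $|J|$ on each side.

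On input $J=[a,b]\subseteq I$, run $\varphi_e(1),\ldots,\varphi_e(\lceil1/a\rceil)$ for $\lceil1/|J|\rceil$ steps each, and output $U_e(J)$ if they all stop. In all other cases give no output. Condition (D1) is immediate, and (D3) follows from continuity. Condition (D2) holds because segments shrinking to a point inside $S_e$ involve only finitely many computations, all convergent, while the time allowed tends to infinity. Hence the functions $u_e$ form an effective list, which includes the set $\mathcal T=\{u_e\mid\varphi_e\text{ is total}\}$ of functions on $I$.

Suppose that $\mathcal M$ infers $\mathcal T$. From the values of a total $\varphi_e$, generate the data $(J,U_e(J))$ for all segments $J\subseteq I$. They form a presentation of $u_e$, which we give to $\mathcal M$. Convert each guess $\mathcal A$ into the program that, on input $k$, searches for a segment $J\ni1/k$ with $|\mathcal A(J)|<1$ and returns the integer in $\mathcal A(J)$. These programs converge to a program for $\varphi_e$, contrary to Gold's theorem. □

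## 6 Concluding Remarks

We end by locating the saving. The proof in [6] starts from an arbitrary point and constructs a good interval around it, treating dyadic points, other interior points and end points separately. It must then extract a finite cover, and find such a cover effectively. Our proof goes in the opposite direction: a run that fails to stop supplies the intervals, and the intervals supply the point. A run that stops covers its segment by construction.

As a result, the division sets and the covering argument disappear. The five algorithms $\mathcal B_h$, *division*, *covering*, *check* and *check2* become the single algorithm *test*, and the two machines become one. The only completeness property used is that nested segments have a common point. This comparison is with the full text of [6]; for the later papers [1, 7] we rely on their published abstracts.

The application to elementary functions with arbitrary recursive coefficients [6, Theorem 6] rests on a separate enumerability assertion, which we neither use nor claim.
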